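# The Value of Non-linearity in Graph Neural Networks: Sharp Bounds for Any Number of Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear propagation often classifies nodes almost as well as nonlinear propagation. Wei, Yin, Jia, Benson and Li (NeurIPS 2022) studied this for one propagation step in the two-class Gaussian contextual stochastic block model, by comparing the orders of two signal-to-noise ratios. We compare the mis-classification errors themselves, for any number $K$ of classes and with no assumption on the density of the graph or the strength of the attributes. We determine, up to universal constants, the factor by which the best nonlinear one-hop classifier improves the neighbors' contribution to the error exponent. For two classes we identify the largest possible factor exactly: it is a constant $\kappa\approx1.168$. For many classes the largest factor is $(2+o(1))K/\log K$, and two ReLUs per class attain it. The unbounded advantage stated by Wei et al. for very informative attributes therefore does not occur with two classes. It does occur with many classes, and we give a necessary and sufficient condition for it.

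## 1 Introduction

A layer of a graph neural network (GNN) transforms node attributes and aggregates them over neighborhoods [2]. For node classification, removing the nonlinear activations often costs little accuracy [3]. It is natural to ask how much non-linearity can be worth, and on which data.

Wei et al. [1] made this question precise in the contextual stochastic block model (CSBM) [4] with two classes and Gaussian attributes. From max-a-posterior estimation they derived a one-hop rule whose messages are clipped by ReLUs. Their main result [1, Thm. 2] compares its signal-to-noise ratio (SNR) with that of linear propagation, when the degree is $\omega(\log^2n)$ and the two edge probabilities have the same order. It states that the SNRs have the same order for bounded attributed information, and that their ratio diverges as the attributed information grows. The comparison leaves the constants open and concerns one nonlinear rule. Moreover, as we show in Section 4, its second part omits a variance term that changes the conclusion.

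In this work, we compare *all* one-hop classifiers with *all* classifiers that aggregate the neighbors linearly. The comparison is governed by one number $G\ge1$, which we call the *gain*. It is the factor by which the edge probabilities must be multiplied for linear propagation to reach the optimal error exponent. Informally, our conclusions are as follows.

- The optimal errors of both families have explicit exponents, with upper and lower bounds that hold for every finite graph size (Thm. 1).
- One formula gives the order of $G$ for all parameters. The gain diverges exactly when the attributed information diverges but stays small compared with the ratio of irrelevant to relevant neighbors (Thm. 2).
- With two classes, the supremum of $G$ is an explicit constant $\kappa\approx1.168$. No activation or attention mechanism within one hop can gain more (Thm. 3).
- With $K\to\infty$ classes, the supremum is asymptotic to $2K/\log K$, and to $K/(2\log K)$ on homophilic graphs. ReLU messages attain both values (Thm. 4).

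### 1.1 More Related Works

Baranwal, Fountoulakis and Jagannath analyzed linear convolution in the CSBM [5]. They later derived optimal messages for sparse multi-class models and compared them with convolution at extreme values of the graph signal [6]. Together with [1], that is the closest work to ours, and the Bayes rule in Section 3 is the one-hop case of theirs. Depth is studied in [7, 8], multi-class linear convolution in [9], and attention in [10, 11]. Duranthon and Zdeborová [12] find, in a high-dimensional limit, that one convolution does not reach the rate of Bayes inference on the whole graph. To our knowledge, none of these works determines the largest advantage of nonlinear messages or its dependence on $K$.

Several of our tools are classical. Bounding a testing error by exponential tilting goes back to [13, 14], and the resulting Hellinger-type exponents are familiar in block models [15, 16]. The bounds on the Bayes error in Theorem 1 are a routine use of this method. Gomadam and Jafar [17] showed that forwarding a conditional mean maximizes the SNR in relay networks, and compared it with linear forwarding. That second-moment comparison is the idea behind Proposition 2 and behind the ratio that defines $\kappa$. The content of Theorem 3 is that the same constant bounds the error exponents for all edge probabilities. The threshold $2\log K$ in Theorem 4 is the one for decoding orthogonal signals [18].

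## 2 Preliminaries

**Contextual stochastic block model.** Let $n,K\ge2$ and $p,q\in(0,1]$ with $p\neq q$. The labels $Y_v$ of the $n$ nodes are independent and uniform on $[K]$. Given the labels, edges and attributes are independent. Two nodes are joined with probability $p$ if their labels agree and $q$ otherwise. The graph is *homophilic* if $p>q$ and *heterophilic* if $p<q$. The attribute $X_v\in\mathbb R^m$ has law $\mathcal N(\mu_{Y_v},I/m)$, where the means are equidistant:
$$s=\tfrac m2\|\mu_j-\mu_k\|_2^2>0\qquad(j\ne k).$$
For $K=2$ this is the model of [1], whose attributed information equals $\sqrt{2s}$.

Rescaling, isometries, and adding or deleting pure-noise coordinates do not change the optimal errors $\xi^*,\xi^l$ defined below. We therefore take $X_v\sim\mathcal N(\sqrt s\,e_{Y_v},I_K)$. Let $f_k$ be the density of class $k$, let $f_0$ be the standard Gaussian density, and put
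$$\psi_k(x)=\log\frac{f_k(x)}{f_0(x)}=\sqrt s\,x_k-\frac s2 .$$

**Classifiers.** Let $\mathcal N_v$ be the set of neighbors of $v$. As in [1], a *one-hop classifier* is a function of $X_v$ and $(X_u)_{u\in\mathcal N_v}$, and may depend on the model parameters. A single attention layer is an example. Let $\xi^*$ be the least probability of mis-classifying $v$ among these classifiers.

A classifier uses *linear propagation* if it is a function of
$$\Big(X_v,\ \sum_{u\in\mathcal N_v}X_u,\ |\mathcal N_v|\Big).$$
Let $\xi^l$ be the least error in this family. The family contains the linear baseline of [1] for every weight, as well as sum or mean aggregation followed by an arbitrary neural network.

**Structural quantities.** Put
$$M=p+(K-1)q,\qquad \mathcal S=\frac{(p-q)^2}{p+q},\qquad \Lambda=\frac{(K-2)q}{p+q},\qquad \sigma=\frac{s}{1+\Lambda}.$$
Here $\mathcal S$ is the structural information of [1]. When the true class is compared with one rival, neighbors from the remaining classes are irrelevant. The number $\Lambda$ is the ratio of the expected numbers of irrelevant and relevant neighbors, and $M=(p+q)(1+\Lambda)$.

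Throughout, $Z$ is a standard Gaussian variable with distribution function $\Phi$, and $C$ is a universal constant that may change between occurrences. In asymptotic statements all parameters may vary.

## 3 Bayesian Inference and Three Propagation Models

Let $\lambda_k=pf_k+q\sum_{j\ne k}f_j$, which has total mass $M$. Given $Y_v=k$, the other $n-1$ nodes contribute independently to what $v$ observes. Each is a non-neighbor with probability $1-M/K$, and a neighbor with attribute in $dx$ with probability $\lambda_k(x)\,dx/K$.

A *message* is a map $g:\mathbb R^K\to\mathbb R^K$ that commutes with permutations of the coordinates. It predicts the class $k$ that maximizes
$$\mathcal P_{v,k}=\psi_k(X_v)+\sum_{u\in\mathcal N_v}g_k(X_u).$$
We measure its quality by
$$H(g)=\int\lambda_1\big(1-e^{(g_2-g_1)/2}\big),\qquad R(H)=\frac s4-(n-1)\log\Big(1-\frac HK\Big).$$

**Bayes model.** The posterior of $Y_v$ is maximized by taking $g_k=\log\lambda_k$. Define
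$$H^*=M-\int\sqrt{\lambda_1\lambda_2}=\frac12\int\big(\sqrt{\lambda_1}-\sqrt{\lambda_2}\big)^2 .$$

**Linear model.** Take $g_k=w\psi_k$ with $w\in\mathbb R$. Define
$$H^l=\max_{t\in\mathbb R}\Big\{M-e^{t^2/s}\big(pe^{-t}+qe^{t}+(K-2)q\big)\Big\}.\tag{1}$$

**ReLU model.** Let $\phi(a;\tau)=\mathrm{ReLU}(a+\tau)-\mathrm{ReLU}(a-\tau)-\tau$ be the activation of [1]. Take $g_k=w\,\phi(\psi_k-\beta;\tau)$ with tunable $w,\beta\in\mathbb R$ and $\tau>0$. Let $H^r$ be the supremum of $H(g)$, and $\xi^r$ the infimum of the error, over these messages.

**Proposition 1.** *A message $g$ with finite $H(g)$ has error at most $(K-1)e^{-R(H(g))}$. The maximum of $H(g)$ is $H^*$ over all messages and $H^l$ over linear messages. Moreover, $0<H^l\le H^r\le H^*\le(\sqrt p-\sqrt q)^2$.*

Write $R^*,R^l,R^r$ for $R(H^*),R(H^l),R(H^r)$, and define
$$\textbf{Gain:}\qquad G=H^*/H^l .$$
Both $H^*$ and $H^l$ are homogeneous of degree one in $(p,q)$, so $G$ depends only on $K$, $s$ and $p/q$. If $Gp,Gq\le1$, the linear exponent at $(Gp,Gq)$ equals the Bayes exponent at $(p,q)$.

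## 4 Main Results on the Gain of Nonlinear Propagation

We first show that $R^*$ and $R^l$ are the true error exponents. In particular, a non-linearity placed after linear aggregation cannot improve $R^l$ to leading order.

**Theorem 1 (Errors).** *For all $n,K,p,q,s$,*
$$\tfrac12\exp\big(-R^*-2\sqrt{R^*}\big)\le\xi^*\le(K-1)e^{-R^*},$$
$$\exp\big(-R^l-C(1+R^l)^{2/3}\big)\le\xi^l\le(K-1)e^{-R^l},$$
*and $\xi^*\le\xi^r\le(K-1)e^{-R^r}$.*

For example, if $p,q\to0$ and $R^l/\log K\to\infty$, then
$$\frac{\log\xi^*}{\log\xi^l}\sim\frac{s/4+G\,(n-1)H^l/K}{s/4+(n-1)H^l/K}.\tag{2}$$
The right side lies in $[1,G]$. It is asymptotic to $G$ when the neighbors dominate, that is, when $nH^l/K=\omega(s)$. The next theorem determines the order of $G$.

**Theorem 2 (Order of the Gain).** *Let $W=\mathbb E\min\{\Lambda,\,e^{s/2+\sqrt sZ}\}$. For all $K,p,q,s$,*
$$\frac1{17}\Big(1+\frac W{1+s}\Big)\le G\le C\Big(1+\frac W{1+s}\Big).\tag{3}$$
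*There are three regimes.*

- ***I. Limited Attributed Information.*** *If $s=O(1)$, then $G=O(1)$. If $s\to0$, then $G=1+O(s)$.*
- ***II. Sufficient Attributed Information.*** *$G\to\infty$ if and only if $s\to\infty$ and $s=o(\Lambda)$. In that case $H^r/H^l\to\infty$ as well. Indeed, for all $s\ge1$,*
$$H^r/H^l\ge\min\{e^{s/2},\Lambda\}/(9s).$$
- ***III. Saturated Attributed Information.*** *If $\Lambda=O(s)$, then $G=O(1)$. If $\sigma\to\infty$, then $G=1+O(\sigma^{-1}\log^2\sigma)$.*

The reason for the three regimes is as follows. In a comparison of two classes, every linear message carries attribute noise with variance of order $1$. The message of a relevant neighbor has an additional variance of order $s$, because its label is random. A threshold can silence the irrelevant neighbors, but it cannot remove the label noise. Thresholding thus gives a large gain when irrelevant neighbors can be recognized ($s\gg1$) and are the main source of noise ($\Lambda\gg s$).

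For two classes $\Lambda=0$, so regime II is empty. Here we can find the best constant. Let
$$I^*(b)=1-e^{-b/2}\,\mathbb E\operatorname{sech}(\sqrt b\,Z),\qquad I^l(b)=\frac b{1+b},\qquad \kappa=\sup_{b>0}\frac{I^*(b)}{I^l(b)}.$$

**Theorem 3 (Two Classes).** *For $K=2$,*
$$\sup_{p,q,s}G=\kappa,\qquad\text{and}\qquad 1.16<\kappa\le1.2 .$$
*For fixed $s$, $G\to I^*(s/2)/I^l(s/2)$ as $p/q\to1$.*

Numerically $\kappa\approx1.168$, attained near $b=3.2$; the proofs do not use these two values. Under the conditions of (2), every one-hop classifier has error at least $(\xi^l)^{\kappa+o(1)}$, and $\kappa$ cannot be replaced by a smaller constant. This is a statement about exponents, so the ratio $\xi^l/\xi^*$ may still be large.

**Theorem 4 (Many Classes).** *Let $K\to\infty$. If $p/q$ is fixed, $\sqrt s-\sqrt{2\log K}\to\infty$ and $s=o(K)$, then*
$$G\sim\frac{H^r}{H^l}\sim\frac{4K}{(1+\sqrt{p/q})^2\,s}.\tag{4}$$
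*Moreover,*
$$\sup_{p,q,s}G\sim\frac{2K}{\log K},\qquad\sup_{p>q,\ s}G\sim\frac{K}{2\log K},$$
*and both relations also hold with $H^r/H^l$ in place of $G$.*

**Comparison with Theorem 2 of [1].** Case I of that theorem gives an unspecified constant factor when $s=O(1)$, and a factor tending to one when $\sqrt s=o(|\log(p/q)|)$. Theorem 3 gives the optimal constant for the error exponents, for every $s$ and every one-hop classifier. Theorem 2 gives a factor tending to one whenever $s\to0$.

Case II of that theorem states a diverging advantage when $s\to\infty$, whereas our regime III gives $G\to1$ for $K=2$. The disagreement is already present in the SNRs. Following [1], the SNR of a statistic is the squared difference of its two class-conditional means, divided by its class-conditional variance. Let $\psi=\psi_1-\psi_2$. For an odd function $\varphi$, let $\rho(\varphi)$ be the SNR of $\psi(X_v)+\sum_{u\in\mathcal N_v}\varphi(\psi(X_u))$, assumed to have finite variance. The quantity $\rho_r$ of [1] corresponds to $\varphi=\phi(\cdot\,;\log(p/q))$, and $\rho_l(w)$ to $\varphi(a)=wa$.

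**Proposition 2.** *For $K=2$ and every such $\varphi$,*
$$\rho(\varphi)\le\frac{\kappa}{1-\mathcal S/2}\,\max_w\rho_l(w).$$
*If $s\to\infty$, then $\rho(\varphi)\le(1+o(1))\max_w\rho_l(w)$, uniformly in $\varphi,n,p,q$.*

Under the assumptions of [1], $\max_w\rho_l(w)$ is asymptotic to $\lim_{|w|\to\infty}\rho_l(w)$, which their appendix uses as the optimal linear SNR (see Appendix G). So case II does not hold as stated. Its proof replaces the numbers of neighbors in the two classes by their typical values. This discards the label noise, which dominates the variance of the aggregated messages when $s\to\infty$.

## 5 Conclusion

The value of one-hop non-linearity in the Gaussian CSBM is controlled by the number of classes. It is at most the factor $\kappa$ for two classes, and reaches $(2+o(1))K/\log K$ for many classes, where ReLUs help by discarding messages from irrelevant neighbors. As in [1], the analysis concerns one hop and known parameters. It does not cover deeper networks, non-Gaussian attributes, or class means at unequal distances.

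## A Preliminaries

### A.1 Notations

Let $H_0=(\sqrt p-\sqrt q)^2$ and $L_k=e^{\psi_k}$. We write $\mathbb E_k$ for expectation under $f_k$, $0\le k\le K$. Under $f_1$, the variable $L_1$ has the law of $e^{s/2+\sqrt sZ}$, so $W=\mathbb E_1\min\{\Lambda,L_1\}$. For $x\ge0$, Jensen's inequality gives
$$\Phi(-x)=\tfrac12e^{-x^2/2}\,\mathbb Ee^{-x|Z|}\ge\tfrac12e^{-x^2/2-x}.\tag{5}$$

### A.2 Estimates for the Linear Model

**Lemma A.1.**

1. $H^l\le s(p-q)^2/(4M)=\sigma\mathcal S/4$.
2. $1/H^l\le1/M+4(1+1/\sigma)/\mathcal S$.
3. *If $\sigma\ge1$, then $H^l\ge H_0\big(1-(1+4\log^2\sigma)/\sigma\big)$.*

*Proof.* Let $\epsilon$ equal $1,-1,0$ with probabilities $p/M$, $q/M$, $(K-2)q/M$. Then
$$H^l=M\big(1-\min_te^{t^2/s}\,\mathbb Ee^{-t\epsilon}\big).$$

(1) By Jensen's inequality, the minimized expression is at least
$$\exp\big(t^2/s-t(p-q)/M\big)\ge\exp\big(-s(p-q)^2/(4M^2)\big).$$
Now use $1-e^{-x}\le x$.

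(2) For $|t|\le1$ we have $e^{-t\epsilon}\le1-t\epsilon+t^2\epsilon^2$. Hence
$$e^{t^2/s}\,\mathbb Ee^{-t\epsilon}\le\exp\Big(\frac{-t(p-q)+t^2(p+q)(1+1/\sigma)}M\Big).$$
The right side is minimized at a point with $|t|\le1/2$, where it equals $e^{-x}$ with $x=\mathcal S/(4M(1+1/\sigma))$. Thus $H^l\ge M(1-e^{-x})\ge Mx/(1+x)>0$, which is the claim.

(3) Let $p_+=\max\{p,q\}$, $p_-=\min\{p,q\}$ and $z=1-\sqrt{p_-/p_+}$, so that $H_0=p_+z^2$. After changing the sign of $t$ if necessary, the objective in (1) is $M-e^{t^2/s}(M-h(t))$, where
$$h(t)=p_+(1-e^{-t})+p_-(1-e^t)=H_0-p_+e^t(e^{-t}-1+z)^2 .$$
Choose $e^{-t}=1-z+z/\sigma$. By AM–GM this is at least $\sigma^{-z}$, so $0\le t\le z\log\sigma$ and $h(t)\ge H_0(1-1/\sigma)\ge0$. Also $t^2/s\le\sigma^{-1}\log^2\sigma\le1$. The objective is therefore at least
$$h(t)-\frac{2Mt^2}s=h(t)-\frac{2(p+q)t^2}\sigma\ge H_0\Big(1-\frac1\sigma-\frac{4\log^2\sigma}\sigma\Big).\qquad\square$$

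### A.3 Estimates for the Bayes Model

**Lemma A.2.**

1. $H^*\le H_0\le\mathcal S\le\min\{1,M\}$. *In particular, $H^*/K\le1/2$.*
2. $H^*\le(p-q)^2e^s(e^s-1)/(4M)$.
3. *If $K\ge3$, then $\mathcal S(W-2)/(56\Lambda)\le H^*\le C\mathcal SW/\Lambda$.*

*Proof.* (1) By Cauchy–Schwarz, $\sqrt{\lambda_1\lambda_2}\ge\sqrt{pq}\,(f_1+f_2)+q\sum_{k\ge3}f_k$. Integrating gives $H^*\le H_0$. The other inequalities follow from $H_0=(p-q)^2/(\sqrt p+\sqrt q)^2$ and $\mathcal S\le|p-q|$.

For the remaining upper bounds we use
$$H^*=\frac{(p-q)^2}2\int\frac{(f_1-f_2)^2}{(\sqrt{\lambda_1}+\sqrt{\lambda_2})^2}.\tag{6}$$

(2) Let $\pi$ be the probability vector with $\pi_1=\pi_2=(p+q)/(2M)$ and $\pi_k=q/M$ for $k\ge3$. By AM–GM, the denominator in (6) is at least $4\sqrt{\lambda_1\lambda_2}\ge4Mf_0\exp(\sum_k\pi_k\psi_k)$. Gaussian integration gives
$$\mathbb E_0\big[(L_1-L_2)^2e^{-\sum_k\pi_k\psi_k}\big]=2(e^s-1)\,e^{s(1-4\pi_1+\|\pi\|_2^2)/2}\le2e^s(e^s-1),$$
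and the claim follows.

(3) *Upper bound.* If $s>2\log(K-2)$, then $e^{s/2}\ge\Lambda$. So $W\ge\Lambda/2$, and part 1 suffices.

Otherwise let $\bar L=\frac1{K-2}\sum_{k\ge3}L_k$. The denominator in (6) is at least $\lambda_1+\lambda_2=(p+q)f_0(L_1+L_2+2\Lambda\bar L)$. Using $(L_1-L_2)^2\le L_1^2+L_2^2$ and symmetry,
$$H^*\le\mathcal S\,\mathbb E_0\frac{L_1^2}{L_1+\Lambda\bar L}\le\mathcal S\,\mathbb E_1\min\Big\{1,\frac{L_1}{\Lambda\bar L}\Big\}.$$
Under $f_1$, the variable $\bar L$ is independent of $L_1$ and has the same law as under $f_0$. Lemma H.1 gives $\mathbb E_0[1/\bar L]\le C$. By concavity of $x\mapsto\min\{1,x\}$, the last expectation is at most $CW/\Lambda$.

*Lower bound.* Integrating out $x_2,\dots,x_K$ can only increase $\int\sqrt{\lambda_1\lambda_2}$, by Cauchy–Schwarz. The two marginals have densities $pL_1+(K-1)q$ and $qL_1+p+(K-2)q$ with respect to the standard Gaussian law. Since $(\sqrt A+\sqrt B)^2\le2(A+B)$,
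$$H^*\ge\frac{\mathcal S}4\,\mathbb E_0\frac{(L_1-1)^2}{L_1+1+2\Lambda}.$$
On $\{L_1\ge2\}$ the fraction is at least
$$\frac{L_1^2}{14\max\{L_1,\Lambda\}}=\frac{L_1\min\{L_1,\Lambda\}}{14\Lambda}.$$
Finally, $\mathbb E_1[\min\{L_1,\Lambda\};L_1\ge2]\ge W-2$. $\square$

## B Proof of Proposition 1

Condition on $Y_v=1$. By Markov's inequality and independence,
$$\mathbb P(\mathcal P_{v,2}\ge\mathcal P_{v,1})\le\mathbb E\,e^{(\mathcal P_{v,2}-\mathcal P_{v,1})/2}=e^{-s/4}\big(1-H(g)/K\big)^{n-1}.$$
A union bound over the rival classes gives the error bound. Exchanging the first two coordinates and applying AM–GM,
$$\int\lambda_1e^{(g_2-g_1)/2}=\frac12\int\big(\lambda_1e^{(g_2-g_1)/2}+\lambda_2e^{(g_1-g_2)/2}\big)\ge\int\sqrt{\lambda_1\lambda_2},$$
with equality for $g_k=\log\lambda_k$. So the maximum of $H(g)$ is $H^*$.

For $g_k=(2t/s)\psi_k$, the variable $(g_2-g_1)/2$ is Gaussian with variance $2t^2/s$. Its mean is $-t$ in class 1, $t$ in class 2, and $0$ in the other classes. This gives (1). Letting $\tau\to\infty$ in the ReLU model gives $H^r\ge H^l$ by dominated convergence. The inequalities $H^l>0$ and $H^*\le H_0$ were shown in Appendix A. $\square$

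## C Proof of Theorem 1

The upper bounds follow from Proposition 1, and $\xi^*\le\xi^r$ holds by definition. Let $\mathbb P_k$ denote probability given $Y_v=k$. The error of a classifier $f$ is the average of $\frac12[\mathbb P_j(f\ne j)+\mathbb P_k(f\ne k)]$ over pairs $j\ne k$. By symmetry, it suffices to bound this quantity below for the pair $(1,2)$ and every $f$ in the family.

**One-hop classifiers.** Regard $\mathbb P_1,\mathbb P_2$ as laws of the one-hop observation, and let $\ell=\log(d\mathbb P_1/d\mathbb P_2)$. The measure $d\tilde{\mathbb P}=e^{R^*}\sqrt{d\mathbb P_1d\mathbb P_2}$ is a product probability measure. Under it, $\ell$ is a sum of $n$ independent symmetric terms.

The term of $v$ has variance $2s$. Since $\sqrt{AB}\log^2(A/B)\le4(\sqrt A-\sqrt B)^2$, each other term has variance at most
$$\frac{8H^*/K}{1-H^*/K}\le\frac{16H^*}K.$$
Hence $\tilde{\mathbb E}\ell^2\le16R^*$. By Jensen's inequality,
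$$\mathbb P_1(f\ne1)+\mathbb P_2(f\ne2)\ge\int\min\{d\mathbb P_1,d\mathbb P_2\}=e^{-R^*}\tilde{\mathbb E}e^{-|\ell|/2}\ge e^{-R^*-2\sqrt{R^*}}.$$

**Linear propagation.** Let $N_k$ count the neighbors in class $k$. Put $D=\sum_kN_k$, $\Delta=N_1-N_2$ and
$$U=\frac s4+\frac{s\Delta^2}{4D}.$$
Fractions with denominator $D$ are read as $0$ when $D=0$. Let $N'$ be $N$ with its first two entries exchanged. The probability of the counts $N$ under $\mathbb P_1$ equals that of $N'$ under $\mathbb P_2$.

Given the label and the counts, $(X_v,D^{-1/2}\sum_uX_u)$ is Gaussian with identity covariance; the second component is omitted if $D=0$. Its means under $(1,N)$ and $(2,N')$ are at squared distance $8U$, and the degree is the same in both cases. So the two conditional errors of a linear-propagation classifier sum to at least $2\Phi(-\sqrt{2U})$. Averaging over $N$ under $\mathbb P_1$ and using (5),
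$$\xi^l\ge\tfrac12\,\mathbb E\,e^{-U-\sqrt{2U}}.\tag{7}$$

Let $t$ attain the maximum in (1), and write
$$U=\frac s4+A+B,\qquad A=t\Delta-\frac{t^2D}s,\qquad B=\frac s{4D}\Big(\Delta-\frac{2tD}s\Big)^2 .$$
We have $\mathbb Ee^{-A}=(1-H^l/K)^{n-1}$, so $d\hat{\mathbb P}=e^{R^l-s/4-A}\,d\mathbb P_1$ is a probability measure. Nonnegativity of relative entropy gives $\hat{\mathbb E}A\le R^l-s/4$.

Under $\hat{\mathbb P}$ and given $D$, the variable $\Delta$ is a sum of $D$ independent terms. Each takes the values $1,-1,0$ with weights proportional to $pe^{-t}$, $qe^t$, $(K-2)q$. Stationarity of $t$ in (1) says that their mean is $2t/s$. Since $H^l\ge0$, we have $pe^{-t}+qe^t\le p+q$, so their second moment is at most $1/(1+\Lambda)$.

It follows that $\hat{\mathbb E}B\le\sigma/4$ and $\hat{\mathbb E}U\le R^l+\sigma/4$. By (7) and Jensen's inequality,
$$\xi^l\ge\tfrac12e^{-R^l}\,\hat{\mathbb E}e^{-B-\sqrt{2U}}\ge\tfrac12\exp\Big(-R^l-\frac\sigma4-\sqrt{2R^l+\sigma/2}\Big).\tag{8}$$

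By Lemmas A.1(3) and A.2(1), there is a universal $\sigma_0\ge1$ such that $G\le1+\sigma^{-1/2}$ whenever $\sigma\ge\sigma_0$. If $\sigma\le\sigma_0(1+R^l)^{2/3}$, then (8) proves the claim. Otherwise, since $H^*/K\le1/2$,
$$R^*-R^l\le\frac{2(n-1)(H^*-H^l)}K\le2(G-1)R^l\le2(1+R^l)^{2/3}.$$
In this case the claim follows from $\xi^l\ge\xi^*$ and the bound for one-hop classifiers. $\square$

## D Proof of Theorem 2

**Upper bound.** Lemmas A.1(2) and A.2(2) give
$$G\le e^s(e^s-1)\Big(\frac54+\frac1s\Big)\le1+Cs\qquad(s\le1).\tag{9}$$
Lemmas A.1(2) and A.2(1) give
$$G\le9+\frac{4\Lambda}s\cdot\frac{H^*}{\mathcal S}\qquad(s\ge1).\tag{10}$$
The last term vanishes if $K=2$. If $K\ge3$, it is at most $CW/s$ by Lemma A.2(3). This proves the upper bound in (3).

**Lower bound.** If $K=2$, then $W=0$ and $G\ge1$ suffices. If $K\ge3$, Lemmas A.1(1) and A.2(3) give $W\le2+14sG$. Hence $1+W/(1+s)\le3+14G\le17G$.

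**ReLU messages.** Fix $h,t\in\mathbb R$. Take $\beta=\sqrt s\,h-s/2$ and $w=t/\tau$, and let $\tau\to0$. The messages converge boundedly to $t\operatorname{sgn}(x_k-h)$. So $H(g)\to A(1-e^{-t})+B(1-e^t)$, where $A$ and $B$ are the $\lambda_1$-masses of $\{x_1>h>x_2\}$ and $\{x_2>h>x_1\}$. With $\alpha=\Phi(\sqrt s-h)$ and $\gamma=\Phi(-h)$,
$$\begin{aligned}A&=p\alpha(1-\gamma)+q\gamma(1-\alpha)+(K-2)q\gamma(1-\gamma),\\ B&=q\alpha(1-\gamma)+p\gamma(1-\alpha)+(K-2)q\gamma(1-\gamma).\end{aligned}$$
Optimizing over $t$ gives
$$H^r\ge(\sqrt A-\sqrt B)^2\ge\frac{(A-B)^2}{2(A+B)}\ge\frac{\mathcal S(\alpha-\gamma)^2}{2(1+2\Lambda\gamma)}.\tag{11}$$
For $s\ge1$ take $h=\sqrt s$. Then $\alpha=1/2$, $\gamma<1/6$ and $2\gamma\le e^{-s/2}$. By Lemma A.1(1),
$$\frac{H^r}{H^l}\ge\frac{2\Lambda}{9s(1+\Lambda e^{-s/2})}\ge\frac{\min\{e^{s/2},\Lambda\}}{9s}.\tag{12}$$

**The three regimes.** We have $W\le\min\{e^s,\Lambda\}$. With (3), this gives the boundedness claims in I and III and the necessity in II. Sufficiency in II follows from (12). The rate in I is (9), and the rate in III follows from Lemmas A.1(3) and A.2(1). $\square$

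## E Proof of Theorem 3

Let $K=2$. Both $H^*$ and $H^l$ are then symmetric in $(p,q)$, so assume $p>q$. Put
$$b=\frac s2,\qquad\theta=\frac{p-q}{p+q}\in(0,1),\qquad J^*=\frac{H^*}{p+q},\qquad J^l=\frac{H^l}{p+q},$$
and abbreviate $I^*=I^*(b)$ and $I^l=I^l(b)$. The numerical bounds on $\kappa$ are proved in Lemma H.2.

**A formula for $J^*$.** In this section, $\mathbb E$ refers to the mixture $\bar f=(f_1+f_2)/2$. Under it, $\psi/2$ has density $e^{-b/2}\cosh(\cdot)$ with respect to $\mathcal N(0,b)$. So $V=\operatorname{sech}(\psi/2)$ satisfies
$$\mathbb E(1-V)=1-e^{-b/2},\qquad\mathbb E(1-V^2)=I^*.\tag{13}$$
We have $\lambda_{1,2}=(p+q)\bar f\,(1\pm\theta\tanh(\psi/2))$. With $Q(\nu)=\sqrt{1-\theta^2+\theta^2\nu^2}$, this gives
$$J^*=\mathbb E[1-Q(V)]=\theta^2\,\mathbb E\frac{1-V^2}{1+Q(V)}.\tag{14}$$

**A formula for $J^l$.** By (1),
$$1-J^l=\min_te^{t^2/(2b)}(\cosh t-\theta\sinh t).$$
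Up to a constant, the logarithm of this expression is the convex function $t^2/(2b)+\log\cosh(\operatorname{artanh}\theta-t)$. Its minimizer is $t=bz$, where $z\in(0,1)$ solves $\operatorname{artanh}z+bz=\operatorname{artanh}\theta$. Put
$$y=z^2,\qquad a=e^{by/2},\qquad c=\cosh bz+z\sinh bz .$$
The addition formula for $\tanh$ gives $\theta=(\sinh bz+z\cosh bz)/c$. Therefore
$$J^l=1-\frac ac,\qquad1-\theta^2=\frac{1-y}{c^2}.\tag{15}$$

**The limit $p/q\to1$.** Fix $b$ and let $\theta\to0$. Then $z\sim\theta/(1+b)$, so $J^l\sim b(1+b)z^2/2\sim I^l\theta^2/2$. By (14), $J^*\sim I^*\theta^2/2$. Thus $G\to I^*/I^l$, and $\sup G\ge\kappa$.

It remains to prove $J^*\le\kappa J^l$ for all $b$ and $\theta$.

**Lemma E.1.** *The inequality*
$$J^l\ge\frac{I^l\theta^2}{1+Q(\nu_0)}$$
*holds (a) with $\nu_0=0$ if $b\ge2.6$, and (b) with $\nu_0=(1+b)^{-3/2}$ for every $b>0$.*

*Proof.* (a) The right side is $I^l(1-\sqrt{1-\theta^2})$. By (15), the claim is equivalent to
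$$F:=c+b\sqrt{1-y}-(1+b)a\ge0 .$$
We prove this for all $y\in(0,1)$ and $b\ge2.6$. Fix $y$ and expand $F=\sum_{k\ge1}F_kb^k/k!$. The first coefficients are
$$F_1=\sqrt{1-y}-1+\frac y2\in\Big[-\frac{y^2}2,0\Big],\qquad F_2=-\frac{y^2}4,$$
and for $k\ge3$,
$$F_k=y^{\lceil k/2\rceil}-\frac{(y+2k)\,y^{k-1}}{2^k}\ge0 .$$
So $F/b^2$ is nondecreasing in $b$, and it suffices to take $b=2.6$. Keeping the terms with $k\le6$,
$$\frac F{y^2}\ge-\frac b2-\frac{b^2}8+\frac{b^3(2-y)}{48}+\frac{b^4}{24}\Big(1-\frac{9y}{16}\Big)+\frac{21\,b^5y}{32\cdot120}+\frac{51\,b^6y}{64\cdot720}\ge0.49-0.45y>0 .$$

(b) Let $\gamma=(1-\nu_0^2)/I^l=(b^2+3b+3)/(1+b)^2$. Since $Q(\nu_0)^2=1-\gamma I^l\theta^2$, the claim is $\gamma J^l\ge1-Q(\nu_0)$. This is clear if $\gamma J^l\ge1$.

Suppose $\gamma J^l<1$. Then $a/c>(b+2)/(b^2+3b+3)$, so $(b+2)a-c>0$. After squaring, the claim becomes $2J^l-\gamma(J^l)^2-I^l\theta^2\ge0$. Substituting (15) gives the identity
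$$(1+b)^2c^2\big(2J^l-\gamma(J^l)^2-I^l\theta^2\big)=(1+b)(a^2+b-by)-\big((b+2)a-c\big)^2 .$$
Put $x=by$. It is therefore enough to show that, for each fixed $x>0$ and all $b\ge x$,
$$\Gamma(b):=c(b)+\sqrt{(1+b)(e^x+b-x)}-(b+2)e^{x/2}\ge0,$$
where $c(b)=\cosh\sqrt{bx}+\sqrt{x/b}\,\sinh\sqrt{bx}$.

At the left endpoint,
$$\Gamma(x)=e^{x/2}\big(e^{x/2}+\sqrt{1+x}-x-2\big)\ge0,$$
because $e^{x/2}\ge1+x/2+x^2/8$ and $\sqrt{1+x}\ge1+x/2-x^2/8$.

Next, $c(b)$ is a power series in $b$ with nonnegative coefficients. Hence $c'(b)\ge c'(x)=\frac12\big(e^x-\frac{\sinh x}x\big)$. The square root in $\Gamma$ has derivative at least $1$, by AM–GM. Consequently
$$2\Gamma'(b)\ge(e^{x/2}-1)^2-\Big(\frac{\sinh x}x-1\Big)\ge\sum_{k\ge2}\Big(\frac{1-2^{1-k}}{k!}-\frac1{(k+1)!}\Big)x^k\ge0.\qquad\square$$

**Case I: $b\ge2.6$.** By (13), (14) and Lemma E.1(a),
$$J^*\le\frac{I^*\theta^2}{1+Q(0)}\le\frac{\kappa I^l\theta^2}{1+Q(0)}\le\kappa J^l .$$

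**Case II: $b\le2.6$.** Let $\nu_0=(1+b)^{-3/2}$, and define $\chi(\nu)=(1+\nu)/(1+Q(\nu))$ on $[0,1]$. Then
$$\chi'(\nu)=\frac{Q(\nu)+1-\theta^2-\theta^2\nu}{Q(\nu)(1+Q(\nu))^2}.$$
Since $Q(\nu)\ge\nu$, the numerator is nonnegative and nonincreasing. The denominator is positive and increasing. So $\chi$ is nondecreasing and concave.

Write the tangent of $\chi$ at $\nu_0$ as $\alpha(1+\nu)+\beta$. Then $\alpha=\chi'(\nu_0)\ge0$. Also $\beta=\chi(\nu_0)-(1+\nu_0)\chi'(\nu_0)\ge0$, because $\chi(\nu)/(1+\nu)$ is decreasing. By (13) and (14),
$$J^*=\theta^2\,\mathbb E[(1-V)\chi(V)]\le\theta^2\big[\alpha I^*+\beta(1-e^{-b/2})\big].$$
We have $I^*\le\kappa I^l$ by definition, and $1-e^{-b/2}\le\kappa I^l/(1+\nu_0)$ by Lemma H.2. Lemma E.1(b) now gives
$$J^*\le\kappa I^l\theta^2\,\frac{\alpha(1+\nu_0)+\beta}{1+\nu_0}=\frac{\kappa I^l\theta^2}{1+Q(\nu_0)}\le\kappa J^l.\qquad\square$$

## F Proof of Theorem 4

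By (10) and $H^*\le H_0$,
$$G\le9+\frac{4K}{(1+\sqrt{p/q})^2\,s}\qquad(s\ge1).\tag{16}$$

Under the conditions of (4), take $h=\sqrt{2\log K}$ in (11). Then $K\gamma\le1/h\to0$ and $\alpha\to1$, so $A\sim p$ and $B\sim q$. Since $p/q\ne1$ is fixed, $H^r\ge(1-o(1))H_0$. Lemma A.1(1) gives $H^l\le s(p-q)^2/(4(K-1)q)$. Hence
$$G\ge\frac{H^r}{H^l}\ge(1-o(1))\frac{4K}{(1+\sqrt{p/q})^2\,s}.$$
Together with (16) and $s=o(K)$, this proves (4).

For the upper bounds on the suprema, fix $\eta\in(0,1)$. If $s\le2(1-\eta)\log K$, then
$$W\le K^{1-\eta}\,\mathbb E_1L_1^\eta=K^{1-\eta}e^{s\eta(1+\eta)/2}\le K^{1-\eta^3}.$$
By (3), $G=o(K/\log K)$ uniformly in this range. For larger $s$, (16) gives
$$G\le9+\frac{2K}{(1-\eta)(1+\sqrt{p/q})^2\log K}.$$
The factor $(1+\sqrt{p/q})^2$ is at least $1$ in general and at least $4$ if $p>q$. Let $K\to\infty$ and then $\eta\to0$.

For the lower bounds, apply (4) with $s=(2+\eta)\log K$. After $K\to\infty$, let $\eta\to0$, and let $p/q\downarrow0$ or $p/q\downarrow1$, respectively. These lower bounds hold for $H^r/H^l$, and $H^r/H^l\le G$, so both relations hold for both ratios. $\square$

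## G Proof of Proposition 2

Let $b=s/2$ and condition on $Y_v=1$. Then $\psi(X_v)\sim\mathcal N(2b,4b)$. Each other node contributes an independent term with mean $\frac{p-q}2\mathbb E_1\varphi(\psi)$ and second moment $\frac{p+q}2\mathbb E_1\varphi(\psi)^2$. All means change sign when $Y_v=2$.

Put $\eta=(\mathbb E_1\varphi(\psi))^2/\mathbb E_1\varphi(\psi)^2$, with $\eta=0$ if $\varphi$ vanishes almost everywhere. By Cauchy–Schwarz,
$$\rho(\varphi)\le4b+4(n-1)\frac{\mathcal S\eta}{2-\mathcal S\eta}.\tag{17}$$
For nonzero linear $\varphi$ we have $\eta=I^l(b)$, and a suitable weight gives equality in (17).

For general odd $\varphi$, take expectations under the mixture $\bar f$. Then $\mathbb E_1\varphi(\psi)=\mathbb E[\varphi(\psi)\tanh(\psi/2)]$ and $\mathbb E_1\varphi(\psi)^2=\mathbb E\varphi(\psi)^2$. So $\eta\le I^*(b)$ by Cauchy–Schwarz and (13). In particular $I^l\le I^*\le1$, and
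$$\frac{\rho(\varphi)}{\max_w\rho_l(w)}\le\frac{I^*}{I^l}\cdot\frac{2-\mathcal SI^l}{2-\mathcal SI^*}.$$
The right side is at most $\kappa/(1-\mathcal S/2)$. As $b\to\infty$, both $I^l$ and $I^*$ tend to $1$, so it tends to $1$ uniformly in $\mathcal S\le1$. $\square$

The limit of $\rho_l(w)$ as $|w|\to\infty$ is the second term of (17) with $\eta=I^l$. The assumptions of [1] imply $1+b=o(n\mathcal S)$, so this term dominates $4b$. This justifies the remark after Proposition 2.

## H Additional Lemma Proofs

**Lemma H.1.** *Let $\bar L$ be the average of $N$ independent copies of $L=e^{\sqrt sZ-s/2}$. If $s\le2\log N$, then $\mathbb E[1/\bar L]\le C$.*

*Proof.* By convexity, $\mathbb E\bar L^{-2}\le\mathbb EL^{-2}=e^{3s}$. This settles the case $s\le16$.

Let $s>16$ and $1\le y\le e^s$. Using $1-e^{-x}\ge x/2$ on $[0,1]$, then $\log N\ge s/2$, and then (5),
$$1-\mathbb Ee^{-yL/N}\ge\frac y{2N}\,\mathbb E\Big[L;\,L\le\frac Ny\Big]\ge\frac y{2N}\,\Phi\Big(-\frac{\log y}{\sqrt s}\Big)\ge\frac{y^{1/4}}{4N}.$$
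Hence $\mathbb Ee^{-y\bar L}\le e^{-y^{1/4}/4}$. Now write
$$\mathbb E\frac1{\bar L}=\int_0^{e^s}\mathbb Ee^{-y\bar L}\,dy+\mathbb E\frac{e^{-e^s\bar L}}{\bar L}.$$
The integral is at most $1+\int_1^\infty e^{-y^{1/4}/4}dy$. By Cauchy–Schwarz, the last term is at most $e^{3s/2}\exp(-e^{s/4}/8)$. Both are bounded by universal constants. $\square$

**Lemma H.2.** *We have $1.16<\kappa\le1.2$. For $0<b\le2.6$,*
$$(1-e^{-b/2})\big(1+(1+b)^{-3/2}\big)\le1.16\,I^l(b).\tag{18}$$

*Proof. Lower bound on $\kappa$.* Let $\zeta$ have density $\operatorname{sech}(x)/\pi$. Its moments are $\mathbb E\zeta^2=\pi^2/4$ and $\mathbb E\zeta^4=5\pi^4/16$. The function $x\mapsto(1-e^{-x/8})/x$ is convex. Jensen's inequality, under the law of $\zeta^2$ biased by its size, gives
$$\mathbb E\big(1-e^{-\zeta^2/8}\big)\ge\tfrac15\big(1-e^{-5\pi^2/32}\big).$$
Therefore
$$\mathbb E\operatorname{sech}(2Z)=\sqrt{\frac\pi8}\;\mathbb Ee^{-\zeta^2/8}\le\sqrt{\frac\pi8}\cdot\frac{4+e^{-5\pi^2/32}}5<0.53 .$$
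Taking $b=4$ yields $\kappa\ge\frac54(1-0.53e^{-2})>1.16$.

*Upper bound on $\kappa$.* For $b\ge5$ we have $I^*\le1\le1.2\,I^l$. For $b<5$, the inequality $\cosh x\le e^{x^2/2}$ gives $I^*\le1-e^{-b/2}(1+b)^{-1/2}$. This is at most $1.2\,I^l$ provided that
$$\log(1+b)-b-2\log(1-b/5)\ge0 .$$
The left side has derivative $(b-1)(b-2)/((1+b)(5-b))$. It equals $0$ at $b=0$ and $\log(25/3)-2>0$ at $b=2$, so it is nonnegative on $[0,5)$.

*Inequality (18).* It is equivalent to
$$1+b+(1+b)^{-1/2}\le\frac{1.16\,b}{1-e^{-b/2}}.$$
By convexity and the endpoint values, the left side is at most $2+0.82b$ on $[0,2.6]$. The partial fraction expansion of $\coth$ gives $x\coth x\ge1+x^2/3-x^4/45$. So on this interval
$$\frac b{1-e^{-b/2}}=\frac b2+\frac b2\coth\frac b4\ge2+\frac b2+\frac{b^2}{24}-\frac{b^4}{5760}\ge2+\frac b2+\frac{b^2}{25}.$$
Finally,
$$1.16\Big(2+\frac b2+\frac{b^2}{25}\Big)-(2+0.82b)=0.32-0.24b+0.0464b^2,$$
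which is positive because its discriminant is negative. $\square$
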